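# Monotone Submodular Bandits at the Sum-max Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly selects at most $M$ out of $K$ arms and sees only the reward of the selected set. For sum-max rewards fixed by an oblivious adversary, Pasteris, Rumi, Vitale and Cesa-Bianchi obtained $(1-1/e)$-regret $\widetilde O(\sqrt{MKT})$ in $T$ trials. They asked whether such a bound holds for all monotone submodular rewards. We show that it does, in polynomial time, up to an additive term polynomial in $M$ alone. We also prove a lower bound, which determines the minimax regret up to logarithmic factors when there are many arms and $T\le M^9K$. The algorithm measures only a hidden random sample of the arms accurately. The optimal arms that it finds improve its approximation ratio enough to pay for those it misses.

## 1 INTRODUCTION

Suppose that an advertiser can reach each customer through at most $M$ of $K$ channels, and learns only the total return. Channels overlap, so the return is a monotone submodular function of the chosen set. Customers differ, so this function may change arbitrarily from one trial to the next. The usual goal is to collect, over $T$ trials, nearly $1-1/e$ times the reward of the best fixed set. The shortfall is the $(1-1/e)$-regret.

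Pasteris et al. (2024) bounded this regret by $\widetilde O(\sqrt{MKT})$ for sum-max functions, using a property called pseudo-concavity. Their first open question was whether such a bound extends to all monotone submodular functions. Nikolaou and Terzi (2026) have since obtained $\widetilde O(M\sqrt{KT})$, and Quinn and Aggarwal (2026) have obtained
$$O\big(\min\{(MK)^{1/3}T^{2/3},\,M^3K\}\big).$$
Both works exploit the gap, of order $1/M$, between $1-1/e$ and the greedy ratio $\gamma_M=1-(1-1/M)^M$. This gap helps only once $T$ exceeds $M^4K$. Below that horizon, the best known bound still grows as $T^{2/3}$.

Our main result is a polynomial-time algorithm with regret
$$\widetilde O\big(\sqrt{MKT}+\mathrm{poly}(M)\big)$$
on every obliviously chosen sequence of monotone submodular functions. For $T\le M^9K$ the first term improves to $\min\{\sqrt{MKT},M^2K\}$, and we prove a matching lower bound when $K$ is large. In that regime the exponent of $T$ falls from $2/3$ to $1/2$, and the improvement reaches a factor $M$.

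The additive term is $M^{405}$ and the logarithmic factors are large. The result therefore concerns rates, and it gives no improvement unless $K$ is much larger than $M$.

The idea is as follows. Measuring the marginal values of all arms to accuracy $\epsilon/M$ takes about $MK/\epsilon^2$ exploratory trials. Balancing this against $\epsilon T$ gives the $T^{2/3}$ rate. We measure only a random $\epsilon$ fraction of the arms this accurately, which takes about $MK/\epsilon$ trials. If the optimal arms are better than those being played, we find only an $\epsilon$ fraction of them. But the greedy analysis charges every optimal arm at every step, and an arm already selected has marginal value zero. Holding an $\epsilon$ fraction of the optimum therefore raises the ratio by $\Omega(\epsilon)$, which pays for the rest.

Changing rewards create three difficulties.

1. Even an oblivious adversary could react to the hidden sample, because marginal values depend on the learner's own sets. We build each set in levels, let information flow only upwards within a phase, and show that testing one more arm is almost invisible.
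2. An arm's advantage then varies with both time and level, and must be detected from earlier times and lower levels alone. We do this by testing rectangles.
3. An arm that has been found must be held while its value fluctuates. We give it a credit, which is financed in expectation by the gains of an identically distributed sample.

## 2 GREEDY LISTS AND STAIRCASES

Let $r$ be monotone and submodular with $r(\emptyset)=0$, and write $r(j\mid S)=r(S+j)-r(S)$. Fix a comparator $O$ with $|O|=M$, and let $O_{<i}=\{i'\in O: i'<i\}$.

**Definition 2.1.** A *list* $S$ is a finite sequence of arms. It may contain repetitions and a worthless blank $\bot$, and $|S|$ is its length. Let $\beta_s=(1-1/M)^{M-s}$ for $s\le M$ and $\beta_s=0$ for $s>M$. For an arm $j$ and for $i\in O$, define
$$d(j\mid S)=\beta_{|S|+1}\,r(j\mid S),\qquad \tilde d(i\mid S)=\beta_{|S|+1}\,r(i\mid S\cup O_{<i}).$$

We have $\beta_s\in[1/e,1]$ for $1\le s\le M$, and $\tilde d(i\mid S)\le\min\{d(i\mid S),\,r(i\mid O_{<i})\}$. Also $\gamma_M\ge 1-1/e+1/(8M)$, since $(1-1/M)^M\le e^{-1-1/(2M)}$.

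**Lemma 2.2.** (a) If $(j_1,j_2,\dots)$ has length at least $M$ and prefixes $S_l$, then
$$\gamma_M r(O)-r(S_M)\le\sum_l\Big(\frac1M\sum_{i\in O}\tilde d(i\mid S_{l-1})-d(j_l\mid S_{l-1})\Big).$$
(b) Let $M\ge2$, and let $S'$ extend a random list $S$ by $m$ entries. Suppose that $m$ is independent of $S$ and is a sum of independent Bernoulli and Poisson variables of total mean at most $\mu$. Then $\mathbb E\,d(j\mid S')\le e^{\mu/(M-1)}\,\mathbb E\,d(j\mid S)$, and likewise for $\tilde d$.

*Proof.* At step $l\le M$, the quantity $\beta_l(r(O)-r(S_l))$ increases by
$$\beta_l\big[(r(O)-r(S_{l-1}))/M-r(j_l\mid S_{l-1})\big].$$
Sum over $l$ and use $r(O)-r(S)\le\sum_i r(i\mid S\cup O_{<i})$ to get (a). Part (b) follows from submodularity, $\beta_{s+m}\le\beta_s(1-1/M)^{-m}$, and $\mathbb E(1-1/M)^{-m}\le e^{\mu/(M-1)}$. ∎

A *staircase* is a downward closed subset of a rectangular grid. Its *corners* are its maximal cells.

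**Lemma 2.3.** A staircase with $m$ rows can be partitioned into rectangles whose upper right cells are corners. The rectangles fall into at most $1+\log_2m$ families, and no two rectangles of one family share a row or a column.

*Proof.* Remove the rectangle below and to the left of the median corner. Two staircases remain. They share no row or column, and each inherits at most half of the corners. Recurse, and group the rectangles by depth. ∎

## 3 ADDITIONAL RELATED WORK

The closest works are the three discussed above. From Pasteris et al. (2024) we take the observation that one reward estimates the marginals of all sampled arms at once, and we use a variant of their algorithm MSE3 as a subroutine. From Nikolaou and Terzi (2026) and Quinn and Aggarwal (2026) we take the use of $\gamma_M-(1-1/e)$ to absorb small losses. Placing one learner at each greedy step is due to Streeter and Golovin (2008). Further $T^{2/3}$ bounds appear in Niazadeh et al. (2021) and, for matroids, in Wan and Zhang (2026).

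Several other ingredients come from offline optimization. Partial enumeration exploits the fact that known optimal elements improve the greedy ratio (Nemhauser and Wolsey, 1978). Discarding elements that do not beat a random sample is the sample-and-prune method of Kumar et al. (2013). Asking what would happen if an optimal element were added to a random sample is central to randomized core-sets (Mirrokni and Zadimoghaddam, 2015; Barbosa et al., 2016). Our lower bound hides the optimum by flattening the function, as in Vondrák (2013).

The lower bounds of Tajdini et al. (2024) concern a stronger, greedy benchmark, so they do not apply to $(1-1/e)$-regret.

## 4 MAIN RESULT

The learner knows $K\ge M\ge1$ and $T$. Before play, the adversary fixes monotone submodular functions $r_1,\dots,r_T:2^{[K]}\to[0,1]$. On each trial $t$:

1. The learner selects $\mathcal A_t\subseteq[K]$ of size at most $M$.
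2. It receives and observes $r_t(\mathcal A_t)$.

We may assume $r_t(\emptyset)=0$, since lowering this value preserves both properties. Let $O$ be a best fixed set of size $M$, let $\mathrm{OPT}=\sum_tr_t(O)$, and define
$$\mathrm{Reg}=(1-1/e)\,\mathrm{OPT}-\mathbb E\sum_t r_t(\mathcal A_t).$$

Let $L=\lceil C_0\ln(2KT)\rceil$, where $C_0$ is a sufficiently large absolute constant. Our algorithm is designed for the regime
$$M\ge L^5,\qquad K\ge M^{400},\qquad 4L^{100}MK\le T\le M^9K.\tag{1}$$
Elsewhere a simple greedy learner suffices (Appendix A.8). Set
$$\epsilon=\max\Big\{L^{50}\sqrt{MK/T},\ \frac1{100M}\Big\},\qquad R=\frac{L^{100}MK}{\epsilon},\qquad \pi=\frac{\epsilon}{L^2M},$$
$$\kappa=1/200,\qquad Z=200M,\qquad \zeta=M^{-30}.$$

Trials are divided into *blocks* of length $B=\lceil\zeta T\rceil$. A *clock* groups blocks into *epochs*. For each *scale* $k\in\{0,\dots,L-1\}$, the epochs are cut into consecutive groups of $2^k$, and a fresh *run* operates in each group. Section 5 describes the clock and the runs.

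> **Algorithm 1.** On each trial:
> 1. The clock and each of the $L$ active runs draw a *proposal* of at most $M$ arms.
> 2. Draw an independent *label*. It is "clock" with probability $\epsilon/2$. For each scale $k$ and each $z\in[Z]$, it is (audit, $k,z$) or (test, $k,z$) with probability $\pi$ each. Otherwise it is "play".
> 3. If the label is not "play", the clock or the run of scale $k$ controls the trial, and it alone sees the feedback.
> 4. If the label is "play", choose one of the $L+1$ proposals using Exp3 (Auer et al., 2002), restarted in every block.

The label is "play" with probability at least $1-\epsilon$.

**Theorem 4.1.** There is a learner, running in expected time polynomial in $K$ and $T$, such that for all $K,M,T$ and every sequence of monotone submodular rewards,
$$\mathrm{Reg}=\widetilde O\big(\sqrt{MKT}+M^{405}\big).$$
If $T\le M^9K$, then $\sqrt{MKT}$ can be replaced by $\min\{\sqrt{MKT},M^2K\}$. Here $\widetilde O$ hides a fixed power of $\ln(2KT)$.

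*Proof.* See Section 6 and Appendix A. ∎

The next theorem applies to all learners, efficient or not.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Let $\ell=\ln(2KT)$, and suppose that $M\ge C\ell$, $K\ge CM^2$ and $T\le M^3K/(C\ell^3)$. Then every learner has
$$\mathrm{Reg}\ge \tfrac1C\min\big\{T,\sqrt{MKT/\ell}\big\}$$
on some sequence of monotone submodular rewards.

*Proof.* See Appendix B. ∎

Longer horizons can be padded with zero rewards. Hence, for large $K$ with $\ln^2K\le M\le K^{1/405}$ and $T\le M^9K$, the minimax regret is
$$\widetilde\Theta\big(\min\{T,\ \sqrt{MKT},\ M^2K\}\big).$$

## 5 THE CLOCK AND THE RUNS

**The clock.** The clock keeps a distribution $p_t$ on $[K]$, initially uniform. It proposes $M$ independent draws from $\bar p_t=(p_t+\mathbf 1/K)/2$. On a clock trial it plays this proposal, draws a bit $Y$ whose mean is the reward, and sets $y_{t,j}=2Ym_j/(\epsilon\bar p_{t,j})$, where $m_j$ counts the draws of $j$. On other trials $y_t=0$.

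It multiplies $p_{t,j}$ by $\exp(\eta y_{t,j})$, where $\eta=\epsilon/(12MK)$, and normalizes. It then mixes in the uniform distribution with weight $1/T$, as in Herbster and Warmuth (1998). An epoch ends with the block in which its count of ones reaches $\epsilon R$.

**Phases and levels.** A run is divided into *phases*. When $m$ of its epochs remain, the next phase takes $\lceil m/(4L)\rceil$ of them. The *size* $V_h$ of phase $h$ is $R$ times its number of epochs. There are $H\le L^3$ phases, of nonincreasing size. A phase with $V_h>R$ is followed by at least $L$ phases of size at least $V_h/2$.

On each trial the run builds a list in *levels* $z=1,\dots,Z$. We write $S_{t,z}$ for the list entering level $z$, so $S_{t,1}$ is empty. The proposal consists of the first $M$ entries of the final list. A *cell* $(b,z)$ is a block together with a level. Levels $z\le Z_0:=2\lfloor M/(2L^2)\rfloor$ are *low*. In each phase, each even level is independently *special* with probability $\kappa$.

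To *probe* a list $S$, the run plays it (or plays $\emptyset$ if $|S|>M$) and records only a bit $Y$ of mean $\zeta+\beta_{|S|}r_t(S)/2$.

**Tickets.** A *ticket* is a copy of an arm that is tested throughout the run. It has a *density* $\rho$, a power of two in $[M^{-8},1]$. Each arm has one *public* ticket of density 1. For each $\rho$, it also has an independent Poisson$(\rho)$ number of *secret* tickets of density $\rho$.

Each secret ticket independently draws at most one *role*. For every phase $h$ and level $z$, the roles $(h,z,1)$ and $(h,z,2)$ have probability $1/(3HZ)$ each. The role $(h,z,3)$ has probability $1/(3HZL^{12})$. Tickets of type 1 set a price, those of type 2 earn gains above that price, and those of type 3 spend these gains.

**Audits.** The *watch list* of cell $(b,z)$ contains:

- the blank;
- a fresh sample of $\lceil\sqrt K\rceil$ uniform arms;
- every ticket flagged in an earlier phase, or flagged in this phase on a rectangle lying in blocks before $b$ and levels below $z$.

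Flags are defined below. The entries occupy distinct slots among $n=\lceil K^{0.6}\rceil$. If they do not fit, the tickets are omitted.

An audit trial of level $z$ chooses a uniform slot. If the slot holds an entry $j$, the run probes $S_{t,z}+j$ and gives that entry the estimate $2Yn/\pi$. All other estimates are zero. Let $\hat v_{b,z}(j)$ be the sum of the estimates over block $b$, and let $\hat g_{b,z}(j)=\hat v_{b,z}(j)-\hat v_{b,z}(\bot)$.

In phase $h$, the *base candidates* of the cell are the sample, the watched public tickets, and the watched tickets of role $(h,z,1)$. Their largest $\hat g_{b,z}$ is $\hat\lambda_{b,z}$. The *candidates* are these together with the watched tickets of roles $(h,z,2)$ and $(h,z,3)$. On each trial the level draws a *pick* from the candidates, using exponential weights on the audit estimates with rate $\zeta\pi/n$, restarted in each block.

**Credit.** A ticket's *credit* in phase $h$ is $32/Z_0$ times the sum of $(\hat g-\hat\lambda)_+$ over the cells of earlier phases in which it was watched. The *holder* of level $z$ is the ticket of role $(h,z,3)$ with the largest credit. Call this credit $s_{h,z}$, and set it to zero if there is no such ticket. The holder is *solvent* in block $b$ if its shortfalls $(\hat\lambda-\hat g)_+$ at level $z$, summed over earlier blocks of the phase, total less than $s_{h,z}$.

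**Building the list.** In each phase, each ticket starts one *tester* for each threshold $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, up to the first one above $L^2V_h$. The first threshold and the tester's *rate* are
$$\tau_0=\max\{\rho V_h/L^{30},\,L^2R\},\qquad q=\frac{R}{\rho K\tau}.$$
In each cell a tester is on or off. Let $Q_{b,z}$ be the total rate of those that are on. Level $z$ acts as follows, with fresh independent randomness.

- If $z$ is odd, it appends its pick with probability $(2\kappa-Q_{b,z})_+$. Each tester that is on then contributes Poisson$(q)$ copies of its arm. These are appended in uniformly random order.
- If $z$ is even and not special, it appends its pick with probability $\kappa/(1-\kappa)$.
- If $z$ is special, it appends its holder if solvent, and its pick otherwise.

Let $\mu_z$ be $2\kappa$, $\kappa/(1-\kappa)$ or $1$ in these three cases, and let $\theta_z=e^{\mu_z/(M-1)}$.

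**Testers.** A test trial of level $z<Z$ probes $S_{t,z+1}$. Fix a tester. Let $x_{b,z}$ be $q$ times the number of levels $z'\le z$ at which it is on in block $b$. Let $u_{b,z}$ be the sum of $2Y/(\pi x_{b,z})$ over the test trials of that cell whose probed list contains one of the tester's copies. Put
$$\hat a_{b,z}=\big(u_{b,z}-\hat v_{b,z+1}(\bot)\big)/\theta_z-\hat\lambda_{b,z}.$$

Split the levels below $Z$ into dyadic *ranges* $J=[2^s,2^{s+1})$, and write $|J|=2^s$. A *rectangle* $X$ is an interval of blocks of the phase times an interval of levels within one range, containing no cell where the tester has retired. Its *height* is its number of levels. It is *anchored* if it includes the first block of the phase and the lowest level of its range. Writing $u(X)$ and $\hat a(X)$ for sums over $X$, define
$$D=\frac{L^2}{\pi q}=\frac{\rho\tau}{L^{96}},\qquad \delta(X)=\sqrt{\frac{D\,u(X)}{|J|}}+\frac D{|J|},\qquad c(X)=-\hat a(X)-\delta(X).$$
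The tester obeys four rules.

1. It *flags* its ticket on a completed rectangle $X$ if $\hat a(X)>\delta(X)$.
2. It is *retired* at $(b,z)$ if $c(X)\ge\tau$ for some anchored $X$ in blocks before $b$ and levels at most $z$.
3. Level $z$ is *costly* in block $b$ if $c(X)\ge L\tau\,\mathrm{height}(X)/|J|$ for some $X$ in blocks before $b$ with top level $z$.
4. It is on at $(b,z)$ if and only if it is not retired, $z$ is odd, and either $z$ is not costly or it is on at fewer than $z/4$ lower levels of block $b$.

By induction on $z$, rule 4 gives $x_{b,z}\ge qz/8$ wherever the tester is not retired.

## 6 ANALYSIS

We assume (1) and state the lemmas from which Theorem 4.1 follows. The symbol $\nu$ denotes any error of size $O(M^5\zeta T)$. Such errors are smaller than $K/M^{10}$.

Let $\mathbb E_t$ average over the proposals and lists drawn on trial $t$, given the current state. The clock makes epochs comparable in reward.

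**Lemma 6.1.** With probability $1-e^{-\Omega(L)}$, every epoch, including the unfinished one, has $\sum_tr_t(O)\le LR$, and every completed epoch has $\sum_t\mathbb E_t\,r_t(\text{clock's proposal})\ge R$.

*Proof.* See Appendix A.1. ∎

Now fix a run and order the pairs $(h,z)$ lexicographically. Let $\mathcal H_{h,z}$ consist of all the algorithm's underlying randomness, with two exceptions. It reveals specialness only for pairs before $(h,z)$, and it reveals a ticket's role only if that role is located before $(h,z)$.

**Lemma 6.2.** $\mathcal H_{h,z}$ determines all credits of phase $h$, and the lists $S_{t,z}$, watch lists and audits of level $z$ throughout that phase. Given $\mathcal H_{h,z}$, the unrevealed roles are i.i.d., and they are independent of whether $(h,z)$ is special.

*Proof.* Within a phase, level $z'$ uses only roles, specialness and probes of levels at most $z'$, together with the blank's audits at level $z'+1$. Watch lists and audit slots ignore roles. Induction over trials gives the first claim. The second follows from the independence of the initial draws. ∎

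Let $d_t,\tilde d_t$ be given by Definition 2.1 for $r_t$. The true counterparts of the estimates are
$$v_{b,z}(j)=\sum_{t\in b}\mathbb E_t\big[\beta_{|S_{t,z}|+1}r_t(S_{t,z}+j)\big],\qquad g_{b,z}(j)=\sum_{t\in b}\mathbb E_t\,d_t(j\mid S_{t,z}).$$
Define $\tilde g_{b,z}(i)$ in the same way from $\tilde d_t$. The *price* $\lambda_{b,z}$ is the largest $g_{b,z}$ of a base candidate. Define $G_{b,z}\ge0$ so that $\lambda_{b,z}+G_{b,z}$ is the largest $g_{b,z}$ of a candidate. A tester of arm $j$ estimates
$$a_{b,z}=g_{b,z+1}(j)/\theta_z-\lambda_{b,z}.$$
An arm is *dominated* if $g_{b,z}(j)\le\lambda_{b,z}$ in every cell of the run.

**Lemma 6.3.** With probability $1-e^{-\Omega(L)}$ the following hold in every run, even if one extra secret ticket without a role is added.

(a) Each arm has at most $L$ tickets and each density has at most $3\rho K$. Each phase has at most $M$ special levels, and $Q_{b,z}\le\kappa$.

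(b) Watched entries satisfy $\hat v_{b,z}=v_{b,z}\pm O(\zeta B)$. Moreover, $\sum_{t\in b}\mathbb E_t\,d_t(\text{pick}\mid S_{t,z})=\lambda_{b,z}+G_{b,z}\pm O(\zeta B)$.

(c) For every tester, of arm $j$ say, each rectangle satisfies $|\hat a(X)-a(X)|\le\delta(X)$ and $u(X)\le2\sum_{(b,z)\in X}v_{b,z+1}(j)+D/|J|$.

(d) All but $M^{32}\sqrt K$ arms are dominated. Testers of dominated arms have $a_{b,z}\le0$ and never flag. Every watch list has fewer than $n$ entries.

(e) In each cell of phase $h$ and level $z$, at most $L$ watched tickets of role $(h,z,2)$ have $g_{b,z}>\lambda_{b,z}$.

*Proof.* See Appendix A.2. ∎

From now on we condition on the labels and the clock's trajectory. By Markov's inequality, outside a set of probability $(KT)^{-10}$, Lemma 6.1 holds and Lemma 6.3 has conditional failure probability at most $(KT)^{-10}$ for every choice of extra ticket. Failures change the expectations below by at most $\nu$. Pathwise statements are made on the event of Lemma 6.3.

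Fix a completed run. For its phase $h$, define:

- $\mathrm{OPT}_h=\sum_tr_t(O)\le LV_h$, and $w_h(i)=\sum_tr_t(i\mid O_{<i})$, so that $\sum_{i\in O}w_h(i)=\mathrm{OPT}_h$;
- $F_h=\sum_t\mathbb E_t\,r_t(\text{run's proposal})$;
- $\Lambda_h=\sum_{b,z}\lambda_{b,z}$, $\;G_h=\sum_{b,z}G_{b,z}$, and $W_h=\Lambda_h+G_h$;
- $\mathrm{Cost}_h$, the sum of $-q\,a_{b,z}$ over all testers and the cells where they are on;
- $\Gamma_h=\sum_zs_{h,z}$, with $\Gamma=\sum_h\Gamma_h$.

The regret against arm $i\in O$ is measured by
$$A_h(i)=\sum_{b,z}\big(\tilde g_{b,z}(i)-\lambda_{b,z}\big)-5w_h(i).$$
Let $\bar A_h$ be its average over $i\in O$, and let $\alpha=1-1/e+1/(40M)$.

**Lemma 6.4.** We have
$$\mathbb E[\alpha\,\mathrm{OPT}_h-F_h]\le\mathbb E\big[2\kappa\bar A_h+\mathrm{Cost}_h-\kappa G_h+\Gamma_h\big]+\nu.$$
Also $\mathbb EF_h\ge\kappa\,\mathbb EG_h-\nu$, and pathwise $F_h\le3W_h+\nu$.

*Proof.* See Appendix A.3. ∎

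The next lemma says that testing is cheap and detects any substantial advantage. For a ticket, let $P_h$ and $N_h$ be the sums of $(g-\lambda)_+$ and $(\lambda-g)_+$ over the cells of phase $h$ where it is watched.

**Lemma 6.5.** Always $\mathrm{Cost}_h\le\kappa\Lambda_h$. If $W_h\le L^2V_h$, then:

(a) $\mathrm{Cost}_h\le L^6R$.

(b) Every ticket of an arm $i\in O$ satisfies $A_h(i)\le\tau_0+P_h-N_h$.

(c) For every $i\in O$ and every interval $I$ of levels,
$$\sum_b\sum_{z\in I}\big(\tilde g_{b,z}(i)-\lambda_{b,z}\big)\le5w_h(i)+V_h/L^{40}.$$

*Proof.* See Appendix A.4. ∎

Credit is covered by the gains of the more numerous tickets of type 2.

**Lemma 6.6.** $\mathbb E\Gamma\le L^{-5}\,\mathbb E\sum_hG_h+\nu$.

*Proof.* See Appendix A.5. ∎

The next step relies on the adversary being oblivious. Let $\mathbb P^*$ be the law of the run with one extra secret ticket, of a given arm and density and without a role.

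**Lemma 6.7.** The laws $\mathbb P$ and $\mathbb P^*$ can be coupled so that the following holds with probability at least $1-M^{-100}$. All original tickets have the same credits, and all values $g_{b,z},\tilde g_{b,z},\lambda_{b,z},G_{b,z}$ agree up to $\zeta B$.

*Proof.* See Appendix A.6. ∎

We can now show that lasting regret against an optimal arm makes the run hold that arm with proportional probability. Let $\chi_h(i)$ indicate that a ticket of $i$ holds a low special level and is solvent throughout phase $h$. For $8L^2R\le x\le V_h/L^{40}$, let $E_{h,x}(i)$ be the event that
$$W_h\le L^2V_h/2,\qquad\Gamma\le x/8,\qquad\sum_{l=h}^{h'}A_l(i)\ge x\ \text{ for all }h\le h'\le h+L.$$

**Lemma 6.8.** We have
$$\mathbb P(E_{h,x}(i))\le\frac{V_h}{L^{10}x}\sum_{l=h+1}^{h+L}\mathbb E\chi_l(i)+M^{-50}.$$

*Proof.* See Appendix A.7. ∎

When $\chi_l(i)=1$, arm $i$ has zero marginal value at every level above $Z_0$. This yields negative regret of order $V_l$, which outweighs the regret from the events $E_{h,x}(i)$. Appendix A.8 carries out this comparison and completes the proof.

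## 7 FUTURE WORK

We have obtained the sum-max rate for arbitrary monotone submodular rewards, up to a term depending on $M$ alone. Can this term be removed? Our audits and Lemma 6.7 both need many arms. Does the bound $\widetilde O(M^2K)$ hold for every horizon? Beyond $T=M^9K$, the $O(M^3K)$ bound of Quinn and Aggarwal (2026) remains the best we know. Is there an algorithm as simple as MSE3 with our guarantee, and does the rate extend to matroid constraints?

## A ANALYSIS PROOFS (PROOF OF THEOREM 4.1)

We use three standard facts.

**Exponential weights.** For $m$ experts and gains with $0\le\eta y_{t,j}\le1$, the regret is at most $(\ln m)/\eta+\eta\sum_{t,j}p_{t,j}y_{t,j}^2$. With the clock's mixing step this holds on every time interval, with $\ln(mT)+2$ in place of $\ln m$.

**Concentration** (Freedman, 1975, with a union bound over dyadic variances). Suppose that at most $T$ adapted increments lie in $[0,c]$, with sum $\Sigma$ and with conditional means summing to $\bar\Sigma$. With probability $1-e^{-\Omega(L)}$,
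$$|\Sigma-\bar\Sigma|=O\Big(\sqrt{Lc\min\{\Sigma,\bar\Sigma\}}+Lc\Big).\tag{2}$$

**Mecke's formula** (Last and Penrose, 2017). A Poisson process $\Pi$ of intensity $\mu$ satisfies $\mathbb E\sum_{x\in\Pi}\varphi(x,\Pi-x)=\int\mathbb E\varphi(x,\Pi)\,\mu(dx)$ for nonnegative $\varphi$.

### A.1 Lemma 6.1

Let $f_t$ be the expected reward of the clock's proposal. Let $S$ consist of $M-1$ draws from $\bar p_t$, with counts $m'_j$. Given the past, $y_{t,j}$ has mean $M\,\mathbb E r_t(S+j)$. Submodularity gives $M\sum_j\bar p_{t,j}\,\mathbb Er_t(j\mid S)\le f_t$. Since $p_t\le2\bar p_t$,
$$\mathbb E\Big[\frac1M\sum_{i\in O}y_{t,i}-p_t\cdot y_t\Big]\ge r_t(O)-3f_t.$$
Since $\bar p_{t,j}\ge1/(2K)$,
$$\mathbb E\sum_jp_{t,j}y_{t,j}^2\le\frac{4M}\epsilon\sum_j\mathbb E\big[(1+m_j')r_t(S+j)\big]\le\frac{4M(2K+M)}{\epsilon}f_t\le\frac{f_t}\eta.$$
Also $\eta y_{t,j}\le1$. So from any fixed trial to any stopping time, conditionally on the past,
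$$\mathbb E\sum_tr_t(O)\le4\,\mathbb E\sum_tf_t+R.$$

Take an interval with $\sum_tr_t(O)\ge50R$, and stop once it has produced more than $2\epsilon R$ ones. A one occurs with conditional probability $\epsilon f_t/2$, so $\mathbb E\sum f_t\le5R$. The probability that the interval produces at most $2\epsilon R$ ones is therefore at most $21/50$.

An interval with $\sum_tr_t(O)>LR$ contains $\lfloor L/51\rfloor$ disjoint intervals of this kind, whereas an epoch contains at most $\epsilon R+B+1\le2\epsilon R$ ones. A union bound over intervals proves the first claim. The second follows from (2), because a completed epoch has at least $\epsilon R$ ones. ∎

### A.2 Lemma 6.3

All union bounds below are over polynomially many events.

(a) The counts follow from Chernoff bounds. There are at most $L$ densities, so $Q_{b,z}\le6LR/(L^2R)\le\kappa$. We also note that the rates of one ticket sum to at most $M^8/K$.

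(b) Audit estimates are at most $2n/\pi$ and have bias $2\zeta$ per trial. By (1), $n/\pi\le M^{-120}B$. Thus (2) gives error $O(\zeta B)$, both for each entry and for the estimates averaged under the level's weights.

The weighted total of the estimates is at least the best candidate's total minus $O(\zeta B)$, by the exponential weights bound. It is at most the best total, since $\eta\,p\cdot y\le\ln\sum_jp_je^{\eta y_j}$ telescopes. Subtracting $v_{b,z}(\bot)$ gives the claim.

(c) The number $m$ of the tester's copies in $S=S_{t,z+1}$ is Poisson with mean $x=x_{b,z}$. For $\phi(S)=\beta_{|S|}r_t(S)$, Mecke's formula gives $\mathbb E_t[m\phi(S)]=x\,\mathbb E_t\phi(S+j)$. Replacing $m$ by the indicator of $m\ge1$ changes this by at most $x^2$, and $x\le\zeta$. So $u_{b,z}$ estimates $v_{b,z+1}(j)$ with bias $O(\zeta B)$.

Each trial has one label, so the increments of $u(X)$ are at most $16/(\pi q|J|)=16D/(L^2|J|)$. Apply (2), setting increments to zero in retired cells. The biases and audit errors total $\nu$, which is far below $D/|J|\ge K/M^8$.

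(d) The sample of cell $(b,z)$ is independent of $g_{b,z}(\cdot)$. With probability $1-e^{-\Omega(L)}$, at most $L\sqrt K$ arms therefore beat its best member. Summing over the $O(M^{31})$ cells bounds the number of arms that are not dominated.

For a dominated arm, Lemma 2.2(b) gives $g_{b,z+1}/\theta_z\le g_{b,z}\le\lambda_{b,z}$. By (c), its testers never flag. So a watch list has at most $M^{33}\sqrt K<n$ entries.

(e) Condition on $\mathcal H_{h,z}$ and on the set of tickets of role $(h,z,1)$ or $(h,z,2)$. By Lemma 6.2 their types are independent fair coins. The event fails only if the best $L$ watched ones all have type 2, which has probability $2^{-L}$. ∎

### A.3 Lemma 6.4

The expected list length is at least $3M/2$, so the length is at least $M$ except with probability $e^{-\Omega(M)}$. Apply Lemma 2.2(a). In cell $(b,z)$ write $\bar g=\frac1M\sum_i\tilde g_{b,z}(i)$, which is at most $\sum_{t\in b}r_t(O)/M$. Up to $O(\zeta B)$, the contributions to the right-hand side are as follows.

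- A pick appended with probability $p$ contributes $p(\bar g-\lambda_{b,z}-G_{b,z})$.
- A holder contributes at most $\bar g-\lambda_{b,z}$ plus its true shortfall. While it is solvent, these shortfalls total at most $s_{h,z}+O(\zeta T)$.
- A tester that is on contributes at most $q(\theta_z\bar g-\lambda_{b,z}-a_{b,z})$.

For the last item, generate the copies of the level as a Poisson process on $[0,1]$. By Mecke's formula, the tester contributes $q$ times the expected term at the list reached at a uniform time. Compare that list with $S_{t,z}$ for $\tilde d$ and with $S_{t,z+1}$ for $d$, using Lemma 2.2(b).

An odd level thus contributes, in each cell, at most $2\kappa(\bar g-\lambda_{b,z})-\kappa G_{b,z}+\kappa(\theta_z-1)\bar g$, plus its share of $\mathrm{Cost}_h$. At an even level, Lemma 6.2 lets us average over specialness. This gives $2\kappa(\bar g-\lambda_{b,z})-\kappa G_{b,z}$ per cell, plus at most $s_{h,z}$ overall.

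Since $\sum_{z\text{ odd}}(\theta_z-1)\le2$, we obtain the first claim with $\gamma_M-12\kappa/M\ge\alpha$ in place of $\alpha$.

The reward of a proposal lies between $1$ and $e$ times the sum of the weighted marginals of the list. Picks at non-special levels contribute at least $\kappa\,\mathbb EG_h-\nu$ to this sum in expectation. For the upper bound, the pick or holder contributes at most $\lambda_{b,z}+G_{b,z}+O(\zeta B)$ in each cell. Testers of dominated arms contribute at most $2\kappa\lambda_{b,z}$. The remaining testers have total rate at most $M^{41}/\sqrt K\le\zeta$. Hence $F_h\le3W_h+\nu$. ∎

### A.4 Lemma 6.5

The first claim holds because $-a_{b,z}\le\lambda_{b,z}$ and $Q_{b,z}\le\kappa$. Now assume $W_h\le L^2V_h$.

**Total noise.** Let $j$ be dominated or belong to $O$. A list shorter than $M$ is a prefix of the proposal, so
$$U:=\sum_b\max_zv_{b,z}(j)\le F_h+\Lambda_h+\mathrm{OPT}_h\le L^3V_h.$$
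Consider a family from Lemma 2.3 inside a range $J$. It has at most $|J|$ rectangles, their heights sum to at most $|J|$, and their blocks are disjoint. By Lemma 6.3(c) and Cauchy–Schwarz, their radii $\delta(X)$ sum to at most $\sqrt{2DU}+2D$.

Hence, if we partition at most two staircases in each range, all the radii together sum to at most
$$\xi:=L^4\big(\sqrt{DV_h}+D\big)\le\tau/10.\tag{3}$$
Here we used $D=\rho\tau/L^{96}$ and $\rho V_h\le L^{30}\tau$. The same bound holds if the rectangles are shrunk.

The largest threshold is at most $2L^2V_h$, so its tester has $\xi\le V_h/L^{42}$. This tester never retires, since $c(X)\le-a(X)\le\Lambda_h<\tau$.

**Part (a).** Consider a tester of a dominated arm, so $a\le0$ everywhere. We first show that it is never on at a costly level.

Suppose that it is not retired at $(b,z)$, and fix a range $J$ meeting $[1,z]$. Let $X_0$ be the anchored rectangle of all blocks before $b$ and all levels in $J\cap[1,z]$. Then $-a(X_0)\le\tau+2\delta(X_0)\le2\tau$.

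Take the highest costly level in $J\cap[1,z]$ and a rectangle witnessing it. Repeat below that rectangle. The rectangles obtained are disjoint subsets of $X_0$ whose levels cover the costly ones. By rule 3, their heights sum to at most $2|J|/L$. So at most $4z/L$ levels in $[1,z]$ are costly.

If $z$ is odd and costly, then $z\ge L/4$, and the tester is on at no fewer than $(z-1)/2-4z/L\ge z/4$ lower levels. By rule 4 it is off at $z$.

Now apply Lemma 2.3, in each range, to the downward closure of the cells where the tester is on. Delete the last block of each rectangle, at total cost $\nu$. Each corner is not costly, so each remaining rectangle satisfies
$$-a(X)\le L\tau\,\mathrm{height}(X)/|J|+2\delta(X).$$
Summing over families and ranges, the tester costs at most $qL^3\tau=L^3R/(\rho K)$.

There are at most $L$ densities, $3\rho K$ tickets per density, and $L$ testers per ticket. Arms that are not dominated contribute $\nu$. This proves (a).

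**Parts (b) and (c).** Fix a ticket of $i\in O$ and an interval $I$ of levels starting at $z_1$. In block $b$, the levels of $I$ where the ticket is not watched form a possibly empty interval $[z_1,y]$. Let $w=\sum_{t\in b}r_t(i\mid O_{<i})$. Since $\tilde g\le\min\{g,w\}$ and $\sum_z(1-1/\theta_z)\le4$,
$$\sum_{z=z_1}^y(\tilde g_{b,z}-\lambda_{b,z})\le w+\sum_{z=z_1}^{y-1}(\tilde g_{b,z+1}-\lambda_{b,z})\le5w+\sum_{z=z_1}^{y-1}a_{b,z}.\tag{4}$$

Collect the cells in the last sum over all blocks, and delete the last collected cell of each level, at cost $\nu$. Call the result $\mathcal U$. It is a staircase in each range. It contains no flagged rectangle, because a flag with upper right cell $(b,z)$ would make the ticket watched at $(b+1,z+1)$. Thus $a(X)\le2\delta(X)$ for every rectangle $X\subseteq\mathcal U$ of any of the ticket's testers.

For (c), use the public ticket and its largest threshold. Then $a(\mathcal U)\le2V_h/L^{42}$. Where this ticket is watched it is a base candidate, so $\tilde g\le\lambda$ there. Now (4) gives (c).

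For (b), take $I=[Z]$, so that $\mathcal U$ is downward closed. Let $\tau$ be the smallest threshold whose tester has no anchored $X\subseteq\mathcal U$ with $c(X)\ge\tau$. That tester is not retired anywhere on $\mathcal U$.

If $\tau=\tau_0$, then (3) gives $a(\mathcal U)\le\tau_0/5$. Otherwise the preceding tester supplies an anchored $X\subseteq\mathcal U$ with $a(X)\le-\tau/2$. The set $\mathcal U\setminus X$ consists of at most two staircases per range, so $a(\mathcal U)\le-\tau/2+\tau/5<0$.

Watched cells contribute at most $P_h-N_h$, and (4) gives (b). ∎

### A.5 Lemma 6.6

For a ticket, let $P_{h,z}$ be the part of $P_h$ arising at level $z$. Condition on $\mathcal H_{h,z}$ and on the tickets of role $(h,z,1)$. This determines every $P_{h,z}$.

A ticket whose role is still unrevealed is at most $HZ/L^{12}$ times as likely to have type 3 in a later phase as to have role $(h,z,2)$. By Lemma 6.3(e), the sum of $P_{h,z}$ over tickets of role $(h,z,2)$ is at most $L\sum_bG_{b,z}$.

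Replace each holder's credit by its true counterpart, and then bound the maximum by the sum over tickets of that role. This gives
$$\mathbb E\Gamma\le\frac{32}{Z_0}\cdot\frac{HZ}{L^{12}}\cdot L\;\mathbb E\sum_hG_h+\nu.$$
The claim follows from $Z/Z_0\le400L^2$ and $H\le L^3$. ∎

### A.6 Lemma 6.7

Give both runs the same original tickets, roles, special levels and samples. Audit slots are exchangeable, so we may reserve the last slot for the extra ticket. Stop if the original entries ever need that slot. By Lemma 6.3(d) this has probability at most $(KT)^{-10}$.

Let the *transcript* record, on each trial, the numbers of copies contributed by the original testers at each level, the audit slot chosen, and the probe bit. Omit the bit when the last slot is chosen. In both runs, the state of everything except the extra ticket is the same function of the transcript.

The extra ticket changes a list only by adding a copy or by lowering the probability of a pick. Given the entire past and the current counts and slot, it therefore changes the law of the list by at most $\Delta=M^{10}/K$ in total variation.

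The conditional mean of the recorded bit thus changes by at most $\Delta$, and this remains true after averaging over the extra ticket's private history. That mean lies in $[\zeta,2/3]$. Counts and slots have the same conditional law in both runs. By the chain rule, the KL divergence between the transcripts is
$$O(T\Delta^2/\zeta)=O(M^{59}/K).$$

By Pinsker's inequality, the transcripts can be coupled to agree with the required probability. When they agree, so do the candidates and the credits, and expectations over a cell differ by $O(\Delta B)$, which is below $\zeta B$. ∎

### A.7 Lemma 6.8

Choose a density $\rho$ with $x/8<\rho V_h/L^{30}\le x/4$. One exists because $V_h\le T\le M^7R$ and $x\le V_h/L^{40}$. In phase $h$ it has $\tau_0\le x/4$. Add an extra ticket of arm $i$ and density $\rho$.

Call an even low level $z$ *open* in phase $l$ if the extra ticket's credit exceeds both $s_{l,z}$ and its own total estimated shortfall at level $z$ in that phase.

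Suppose that $E_{h,x}(i)$ holds and the coupling of Lemma 6.7 succeeds. In the enlarged run, $W_h\le L^2V_h$, $\Gamma\le x/8$, and the partial sums are at least $3x/4$. Lemma 6.5(b) gives $P_h\ge x/2$ for the extra ticket. It has therefore been flagged, and it is watched throughout all later phases. In those phases $A_l(i)\le P_l-N_l$.

Write $P_{\le l}=\sum_{l'\le l}P_{l'}$, and similarly $P_{<l}$. The partial sums now give $N_l\le P_{\le l}$ for $h<l\le h+L$. Since $1\le P_{\le h}\le P_{\le h+L}\le ZT$, some such $l$ has $P_{\le l}\le2P_{<l}$. For this $l$ we have $N_l\le2P_{<l}$.

Let $s$ be the extra ticket's credit in phase $l$. Up to audit errors it equals $32P_{<l}/Z_0$. Hence its estimated shortfalls total at most $sZ_0/8$, and $\Gamma\le sZ_0/32$. At least $Z_0/4$ of the $Z_0/2$ even low levels are therefore open. We conclude that
$$\sum_{l=h+1}^{h+L}\sum_z\mathbb P^*(z\text{ is open in phase }l)\ge\frac{Z_0}4\Big(\mathbb P(E_{h,x}(i))-M^{-99}\Big).$$

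By Lemma 6.2, giving the extra ticket the role $(l,z,3)$ does not change whether $z$ is open in phase $l$. Openness is also independent of whether that level is special. If the level is open and special, a ticket with this role holds it and stays solvent.

Apply Mecke's formula to the secret tickets of $i$. The expected number of successful holders in phases $h+1,\dots,h+L$ is at least
$$\frac{\rho\kappa}{3HZL^{12}}\cdot\frac{Z_0}4\Big(\mathbb P(E_{h,x}(i))-M^{-99}\Big).$$
The coefficient is at least $\rho/L^{18}\ge L^{11}x/V_h$. By Lemma 6.3(a), the number of these holders is at most $L\sum_l\chi_l(i)$. Rearranging proves the lemma. ∎

### A.8 Theorem 4.1

**One phase.** Assume (1). Let $\Lambda_h^{\rm up}$ be the part of $\Lambda_h$ from levels above $Z_0$. Call phase $h$ *ordinary* if
$$\mathrm{OPT}_h\ge V_h/2,\qquad W_h\le L^2V_h/2,\qquad\Lambda_h^{\rm up}\ge V_h/100.$$
Let $A'_h(i)=A_h(i)$ if the phase is ordinary and $\chi_h(i)=0$. Otherwise let $A'_h(i)=-V_h/800$. By Lemma 6.5(c), always $A'_h(i)\le V_h/L^{40}$. We claim that
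$$\mathbb E\big[\alpha\,\mathrm{OPT}_h-\max\{F_h,V_h\}\big]\le\mathbb E\Big[\frac{2\kappa}M\sum_{i\in O}\Big(A'_h(i)-\frac{\chi_h(i)V_h}{800}\Big)-\frac\kappa2G_h+\Gamma_h\Big]+2L^6R.\tag{5}$$
If the phase is not ordinary, the first term inside the right-hand expectation is at least $-\kappa V_h/200$.

The case $\mathrm{OPT}_h<V_h/2$ is determined by the clock. In it, the left side is at most $-V_h/6-\mathbb EF_h/2$, and Lemma 6.4 gives (5).

Otherwise, by Lemma 6.4 it suffices to bound $2\kappa\bar A_h+\mathrm{Cost}_h-\kappa G_h/2$ pathwise. There are three cases. In the last two, $\mathrm{Cost}_h\le L^6R$.

*Case 1: $W_h>L^2V_h/2$.* We have $\bar A_h\le Z\,\mathrm{OPT}_h/M-\Lambda_h$ and $\mathrm{Cost}_h\le\kappa\Lambda_h$. So the expression is at most $2LV_h-\kappa W_h/2\le-V_h$.

*Case 2: $W_h\le L^2V_h/2$ and $\Lambda^{\rm up}_h<V_h/100$.* At levels $z\le M/4$, the list is shorter than $M$ except with probability $e^{-\Omega(M)}$. At each such level,
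$$\sum_b\sum_{i\in O}\tilde g_{b,z}(i)\ge(\mathrm{OPT}_h-F_h)/e-\nu.$$
Averaging Lemma 6.5(c) over $i$, for these levels, gives $\mathrm{OPT}_h-F_h\le14\Lambda_h+V_h/L$. Since $F_h\le3W_h+\nu$, we get $W_h\ge V_h/40$.

On the low levels use $\sum_b\tilde g_{b,z}(i)\le w_h(i)$, and on the others use Lemma 6.5(c). This gives $\bar A_h\le2V_h/L-(\Lambda_h-\Lambda_h^{\rm up})$. Therefore
$$2\kappa\bar A_h-\frac\kappa2G_h\le\frac{4\kappa V_h}L-\frac\kappa2(W_h-\Lambda^{\rm up}_h)\le-\frac{\kappa V_h}{200}.$$

*Case 3: the phase is ordinary.* If $\chi_h(i)=0$, then $A_h(i)=A'_h(i)$. If $\chi_h(i)=1$, then $\tilde g_{b,z}(i)=0$ for $z>Z_0$. Lemma 6.5(c) on the low levels then gives
$$A_h(i)\le V_h/L^{40}-\Lambda_h^{\rm up}\le-V_h/400.$$
This proves (5).

**One run.** Fix $i\in O$ and let $\Sigma=\sum_hA'_h(i)$. Suppose that $\Sigma\ge16H(L^2R+\Gamma)$, and let $x$ be the power of two in $(\Sigma/(2H),\Sigma/H]$.

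For $0\le h\le H$, let $m_h=\min_{h'\ge h}\sum_{l\le h'}A'_l(i)$. Then $m_0\le0$ and $m_H=\Sigma$, so $m_h-m_{h-1}\ge x$ for some $h$. For this $h$, the minimum defining $m_{h-1}$ is attained at $h-1$. Thus every partial sum of $A'_l(i)$ starting at $h$ is at least $x$.

In particular $x\le V_h/L^{40}$, so phase $h$ is followed by $L$ phases of size at least $V_h/2$. None of the phases $h,\dots,h+L$ can have $A'_l(i)=-V_l/800$, since this would make a partial sum negative. Hence $E_{h,x}(i)$ holds.

Apply Lemma 6.8, and sum over $h$ and over the at most $L$ values of $x$. We obtain
$$\mathbb E\Sigma\le16H(L^2R+\mathbb E\Gamma)+2H\sum_{h,x}x\,\mathbb P(E_{h,x}(i))\le16H(L^2R+\mathbb E\Gamma)+\frac4{L^5}\sum_lV_l\,\mathbb E\chi_l(i)+\nu.$$

Now sum (5) over the phases. The terms in $\chi$ have a negative total coefficient. By Lemma 6.6, the terms in $\Gamma$ are absorbed by $-\frac\kappa2\sum_hG_h$. Therefore
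$$\mathbb E\sum_h\big(\alpha\,\mathrm{OPT}_h-\max\{F_h,V_h\}\big)\le3L^9R.\tag{6}$$

**The whole horizon.** The binary expansion of the number of completed epochs partitions them into at most $L$ completed runs. The unfinished epoch has comparator reward at most $LR$.

Play trials do not affect proposals, so Exp3 faces an oblivious problem. Its expected regret in a block is $O(\sqrt{BL\ln L})\le\zeta B$. By (2), each proposer's reward on the play trials of a block is at least $1-\epsilon$ times its expected reward on the block, minus $\zeta B$.

In each phase the run's expected reward is $F_h$, and the clock's is at least $V_h$. Summing (6) over the runs gives
$$\mathbb E\sum_tr_t(\mathcal A_t)\ge(1-\epsilon)\,\alpha\,\mathrm{OPT}-4L^{10}R.$$
The definition of $\epsilon$ gives $\epsilon\,\mathrm{OPT}\le R+\mathrm{OPT}/(100M)$. Hence
$$\mathrm{Reg}\le5L^{10}R=\widetilde O\big(\min\{\sqrt{MKT},M^2K\}\big).$$
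The expected numbers of tickets, testers and rectangles are polynomial, and so is the running time.

**Outside regime (1).** If $T<4L^{100}MK$, the bound $\mathrm{Reg}\le T$ suffices. For the other cases we use a weak form of the horizon-independent bound of Quinn and Aggarwal (2026), which we prove for completeness.

Keep $M$ copies of exponential weights over $[K]$. The $l$-th copy draws the $l$-th entry of a list, whose prefixes we denote by $S_l$. With probability $1-\epsilon_0$, where $\epsilon_0=1/(20M)$, play the list. Otherwise choose $(l,j)$ uniformly, play $S_{l-1}+j$, and give arm $j$ in copy $l$ the estimate $(KM/\epsilon_0)\,r_t(S_{l-1}+j)$. Use the rate $\eta_0=\epsilon_0^2/(KM^2)$.

Let $F$ be the expected total reward of the lists. Each copy has expected regret at most $(\ln K)/\eta_0+\epsilon_0F/M$. Lemma 2.2(a) gives
$$\gamma_M\mathrm{OPT}\le(1+\epsilon_0)F+400KM^5\ln K.$$
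The learner earns at least $(1-\epsilon_0)F$, and $(1-2\epsilon_0)\gamma_M\ge1-1/e$. So $\mathrm{Reg}\le400KM^5\ln K$.

This bound is $\widetilde O(K)$ if $M<L^5$, is $\widetilde O(M^{405})$ if $K<M^{400}$, and is $\widetilde O(\sqrt{MKT})$ if $T>M^9K$. ∎

## B PROOF OF THEOREM 4.2

Choose a small constant $c_1$, then a much smaller constant $c$, and finally a large $C$. Set
$$\sigma^2=\frac1{100\ell},\qquad\delta=c\min\{1,\sigma\sqrt{MK/T}\},\qquad m=\frac\delta{12},\qquad p=\frac{16M}{mK}.$$
The assumptions give $mM\ge20\ell$ and $p\le1/C$.

**The instance.** Include each arm in a set $\mathcal D$ independently with probability $p$. Then $|\mathcal D|\ge8M/m$ except with probability $e^{-10\ell}$. Let $O$ be a uniform $M$-subset of $\mathcal D$.

Fix a smooth nondecreasing function $s$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\psi(y)=e^{-y}$ for $y\le m$, and $\psi(y)=e^{-m}(1+m-y)$ for $m\le y\le1$. Define
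$$f(S)=1-\psi\Big(\frac{|S\cap O|}M\Big)\exp\Big(-\frac{|S\setminus O|}M+\delta\,s\Big(\frac{|S\setminus\mathcal D|}M\Big)\Big).$$
For small $\delta$, the function $1-f$ is a product of nonnegative, decreasing, convex functions of the counts in $O$, in $\mathcal D\setminus O$ and outside $\mathcal D$. So $f$ is monotone and submodular. Also $f(\emptyset)=0$ and $f(O)\ge1-m$.

Let $r_t=\min\{1,e^{\sigma X_t}/2\}\,f$, where the $X_t$ are independent standard Gaussians. The multiplier has mean at least $1/4$. It therefore suffices to show that
$$\mathbb E\sum_t\big[(1-1/e)(1-m)-f(\mathcal A_t)\big]=\Omega(mT).$$

**The optimum stays hidden.** When $|S\cap O|\le mM$, the function $f$ agrees with
$$f_1(S)=1-\exp\big(-|S|/M+\delta\,s(|S\setminus\mathcal D|/M)\big).$$
Under feedback from $f_1$, the plays are independent of $O$ given $\mathcal D$. Each play has $\mathbb E|\mathcal A_t\cap O|\le mM/8$, so it violates the condition with probability at most $2^{-mM}$. A multiplier is clipped with probability at most $e^{-20\ell}$. We may thus replace $f$ by $f_1$ and ignore clipping, at a cost $O(T^2e^{-10\ell})$, which is negligible against $mT$.

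Call a play *small* if $|\mathcal A_t|\le3M/4$, and a *discovery* if $|\mathcal A_t\cap\mathcal D|>M/4$. Every play has regret at least $-m$. A small play has regret at least $1/20$. A play that is not a discovery has regret at least $\delta/e-m\ge3m$.

Let $n_0=c_1\sigma^2MK/\delta$. If more than $n_0$ plays are small with probability at least $1/4$, the regret is at least $n_0/80-mT\ge mT$. Assume otherwise. We will show that a discovery occurs with probability at most $1/2$, which again gives regret at least $3mT/2-mT/2=mT$.

**Discoveries are unlikely.** Modify the process by answering every play that is not small as if $s=1$, and by halting before the number of small plays exceeds $n_0$. Until it halts, the modified process agrees with the original one up to the choice of the first discovery. Let $\mathcal T$ be its transcript.

We need one information inequality. If a Bernoulli$(p)$ bit selects between laws $P_0$ and $P_1$, and $p\le1/e$, then the mutual information is at most
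$$2p\ln(1/p)\,\mathrm{KL}(P_0\|P_1).\tag{7}$$
To see this, let $y=dP_1/dP_0$. The information is $\mathbb E_0\,\Xi(y)$, where $\Xi(y)=py\ln y-(1-p+py)\ln(1-p+py)$. We have $\Xi(1)=0$ and
$$|\Xi'(y)|=p\,\Big|\ln\frac y{1-p+py}\Big|\le2p\ln(1/p)\,|1-1/y|.$$
Integrating gives $\Xi(y)\le2p\ln(1/p)(y-1-\ln y)$, which proves (7).

Changing whether $j\in\mathcal D$ affects only small plays that contain $j$ and have size at least $M/4$. It shifts the logarithm of their reward by $O(\delta/M)$, so each contributes $O(\delta^2/(M\sigma)^2)$ to the KL divergence.

Let $n_j$ count the small plays containing $j$. Then $\sum_j\mathbb E[n_j\mid j\notin\mathcal D]\le2Mn_0$. The membership bits $\mathcal D_j$ are independent, so (7) gives
$$I(\mathcal D;\mathcal T)\le\sum_jI(\mathcal D_j;\mathcal T\mid\mathcal D_{-j})=O\Big(p\ln(1/p)\frac{\delta^2n_0}{M\sigma^2}\Big)=O\big(c_1M\ln(1/p)\big).$$

If $\mathcal T$ were independent of $\mathcal D$, a discovery would have probability at most $T2^Mp^{M/4}\le p^{M/8}$. By data processing, its probability in the modified process is at most
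$$\frac{I(\mathcal D;\mathcal T)+\ln2}{(M/8)\ln(1/p)}\le\frac14.$$
In the original process it is therefore at most $1/2$.

The regret, averaged over the random sequence, is thus $\Omega(mT)=\Omega(\min\{T,\sqrt{MKT/\ell}\})$. Some fixed sequence attains at least this average. ∎
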